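# A Short Proof of the Convolution Theorem for Fusing Individual Data and Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an internal study supplies individual records, while an external study supplies only an estimate of a parameter that the two populations share. Hu, Wang, Li and Miao proved a convolution theorem, and hence an efficiency bound, for regular and asymptotically linear estimators built from these two sources. We show that their theorem follows from one covariance calculation. The argument uses no likelihood for the summary statistic, so their condition on its density can be dropped. Under that condition, the original proof also covers regular estimators that are not asymptotically linear. We give a short proof of this extension as well, and show by example that it fails if the condition is removed.

*Keywords:* Contiguity; Convolution theorem; Data fusion; Semiparametric efficiency bound.

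## 1 Introduction

Suppose an analyst holds the records of one study but can read only a published estimate from a second. If that estimate is exact, it constrains the internal distribution, and the resulting efficiency gain is classical (Bickel et al., 1993, Section 3.2). Zhang et al. (2020) showed how to account for its sampling error in parametric models. Hu et al. (2022, Theorems 1 and 2) obtained the efficiency bound for a general functional from a convolution theorem for data-fused regular and asymptotically linear (RAL) estimators. Morikawa et al. (2023) applied that theorem to survey sampling, and Xu et al. (2026) derived bounds of a similar form when external individual data are available.

The only proof of the theorem known to us is the original one. It approximates the likelihood of the summary statistic by a local limit theorem, which requires a condition on its density. It then treats parametric submodels by subsequence extraction, analytic continuation and inversion of the combined information matrix. A second limiting argument passes to the semiparametric model.

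In this paper, we prove the theorem without any of these steps. Two observations suffice. First, contiguity can be applied to the unobserved external sample, so the summary statistic needs no likelihood. Second, the equation expressing regularity, evaluated at one explicit function, says that the two parts of the asserted decomposition are uncorrelated. They are jointly normal in the limit, and hence independent. Hu et al. note in their proof that asymptotic linearity can be omitted. We recover this stronger statement too, because the same explicit function is a least favorable direction.

Several ingredients are borrowed. That an efficient estimator is uncorrelated with its difference from a competitor is Rao's covariance principle; see Hausman (1978), and Janssen and Ostrovski (2013, Section 2), who deduce a convolution theorem from it for unbiased, asymptotically normal estimators. The regularity equation appears in Proposition 1 of Hu et al., where it is derived from the likelihood of the summary statistic and is not used to prove the convolution theorem. For estimators that are not asymptotically linear, we use the least favorable directions of Stein (1956) and reprove a case of the lemma of Boos (1985). We finish, as Hu et al. do, with Bickel's characteristic function argument (Bickel et al., 1993, Section 2.3).

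Section 2 lists the textbook facts we use. Section 3 states the convolution theorem and the efficiency bound, and Section 4 treats general regular estimators. A discussion follows, and all proofs are in the appended Supplementary Material.

**Notation.** We write $\rightsquigarrow$ for convergence in distribution, and $\mathbb G_nf=n^{-1/2}\sum_{i=1}^nf(Z_i)$ for a mean-zero function $f$. Expectations and limits refer to the true distribution unless another is named.

## 2 Tools from the Classic Semiparametric Theory

Let $Z_1,\dots,Z_n$ be i.i.d. from $P_0\in\mathcal P_0$. The target is $\tau=\tau(P_0)\in\mathbb R^p$, and $\beta=\beta(P_0)\in\mathbb R^q$ is a second functional. A submodel is a one-dimensional path $P_{0,\theta}$ that passes through $P_0$ at $\theta=0$ and is differentiable in quadratic mean there, with score $s$. Both functionals are pathwise differentiable, with efficient influence functions $\phi_{\rm e}$ and $\eta_{\rm e}$. Their derivatives along the submodel are therefore $E(\phi_{\rm e}s)$ and $E(\eta_{\rm e}s)$.

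We use three facts from van der Vaart (1998). In the first and third, $n^{1/2}\theta_n\to c$.

**(F1)** (Theorem 7.2.) $\log(dP_{0,\theta_n}^n/dP_0^n)=c\,\mathbb G_ns-c^2E(s^2)/2+o_P(1)$.

**(F2)** (Lemma 6.4 and Theorem 6.6.) Suppose $(Y_n,d\mathsf Q_n/d\mathsf P_n)\rightsquigarrow(Y,L)$ under $\mathsf P_n$, with $E(L)=1$. Then $\mathsf Q_n$ is contiguous to $\mathsf P_n$, so terms that are $o_P(1)$ under $\mathsf P_n$ remain so under $\mathsf Q_n$. Moreover, $E_{\mathsf Q_n}f(Y_n)\to E\{f(Y)L\}$ for bounded continuous $f$.

**(F3)** (Example 6.7, with (F1).) If $\psi$ has mean zero and finite variance, then $\mathbb G_n\psi\rightsquigarrow N\{cE(\psi s),E(\psi\psi^{\rm T})\}$ under $P_{0,\theta_n}^n$.

No convolution theorem or information bound is assumed.

## 3 The Convolution Theorem for Data-fused RAL Estimators

### 3.1 Assumptions and Estimators

Let $W_1,\dots,W_m$ be i.i.d. from $P_1\in\mathcal P_1$ and independent of the internal sample. Only a statistic $\tilde\beta=\tilde\beta(W_1,\dots,W_m)$ is observed.

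**Assumption 1.** The statistic $\tilde\beta$ is RAL for $\beta(P_1)$ in $\mathcal P_1$, with nonsingular asymptotic variance $\Sigma_1$, and $m/n\to\rho\in(0,\infty)$.

**Assumption 2** (Transportability). $\beta(P_0)=\beta(P_1)$.

Let $\mathcal P_{\rm trans}$ consist of the products $P_0\times P_1$ that satisfy Assumption 2. Its submodels are pairs of submodels with $\beta(P_{0,\theta})=\beta(P_{1,\theta})$. Let $\mathcal S$ be the set of their internal scores.

**Assumption 3.** Every linear combination of the components of $\phi_{\rm e}$ and $\eta_{\rm e}$ is an $L_2(P_0)$ limit of elements of $\mathcal S$.

Hu et al. do not number this assumption, but take it as given in display (S7) of their proof. In the classic theory, the internal scores form a linear space whose closure contains the efficient influence functions. Assumption 3 then holds whenever each internal submodel has an external partner. For instance, if $\mathcal P_1$ contains a smooth family through $P_1$ parametrized by $\beta$ in an open set, the partner is its member with parameter $\beta(P_{0,\theta})$. Proposition 1 below shows that an assumption of this kind is unavoidable.

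Write $\mathsf P_n=P_0^n\times P_1^m$. A *local alternative* is a sequence $\mathsf Q_n=P_{0,\theta_n}^n\times P_{1,\theta_n}^m$ along a submodel of $\mathcal P_{\rm trans}$, with $n^{1/2}\theta_n\to c\in\mathbb R$.

**Definition 1** (Hu et al., 2022). Let $T_n=T_n(Z_1,\dots,Z_n,\tilde\beta)$.

(i) $T_n$ is *regular* if $n^{1/2}\{T_n-\tau(P_{0,\theta_n})\}\rightsquigarrow U$ under every local alternative, with the same limit law for all of them.

(ii) $T_n$ is *asymptotically linear* if
$$T_n=\tau+n^{-1}\sum_{i=1}^n\psi(Z_i)+\gamma(\tilde\beta)+o_P(n^{-1/2}),$$
where $\psi$ has mean zero and finite nonsingular variance, and $\gamma$ is continuously differentiable with $\gamma(\beta)=0$.

(iii) $T_n$ is a *data-fused RAL estimator* if it has both properties.

Put
$$U_n=n^{1/2}(T_n-\tau),\qquad X_n=n^{1/2}(\tilde\beta-\beta),\qquad \Omega=\Sigma_1/\rho .$$
Consider a local alternative with internal score $s$. Transportability gives $n^{1/2}\{\beta(P_{1,\theta_n})-\beta\}\to cE(\eta_{\rm e}s)$. Since $\tilde\beta$ is regular,
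$$X_n\rightsquigarrow N\{cE(\eta_{\rm e}s),\Omega\}\quad\text{under }\mathsf Q_n. \tag{1}$$
Likewise, regularity of $T_n$ means that
$$U_n\rightsquigarrow U+cE(\phi_{\rm e}s)\quad\text{under every such }\mathsf Q_n. \tag{2}$$

### 3.2 The Efficiency Bound

Define
$$M=E(\phi_{\rm e}\eta_{\rm e}^{\rm T})\{\Omega+E(\eta_{\rm e}\eta_{\rm e}^{\rm T})\}^{-1},\qquad 
B=E(\phi_{\rm e}\phi_{\rm e}^{\rm T})-E(\phi_{\rm e}\eta_{\rm e}^{\rm T})M^{\rm T},$$
and
$$\chi=\phi_{\rm e}-M\eta_{\rm e},\qquad R_n=\mathbb G_n\chi+MX_n .$$
The definitions of $M$ and $B$ can be rewritten as
$$E(\eta_{\rm e}\chi^{\rm T})=\Omega M^{\rm T},\qquad E(\phi_{\rm e}\chi^{\rm T})=B. \tag{3}$$
Substituting $\phi_{\rm e}=\chi+M\eta_{\rm e}$ in the second identity gives
$$B=E(\chi\chi^{\rm T})+M\Omega M^{\rm T}. \tag{4}$$
In particular, $R_n\rightsquigarrow N(0,B)$.

**Theorem 1** (Convolution theorem). *Under Assumptions 1–3, every data-fused RAL estimator satisfies*
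$$\begin{pmatrix}n^{1/2}(T_n-\tau)-R_n\\ R_n\end{pmatrix}\rightsquigarrow\begin{pmatrix}\Delta_0\\ S_0\end{pmatrix}, \tag{5}$$
*with $S_0\sim N(0,B)$ independent of $\Delta_0$.*

This is Theorem 1 of Hu et al. without their density condition. It therefore also covers discrete summary statistics, such as sample proportions.

The first identity in (3) drives the proof. When the internal distribution moves in the direction $\chi$, the shift $E(\eta_{\rm e}\chi^{\rm T})$ of $X_n$ equals its limiting covariance $\Omega M^{\rm T}$ with $R_n$. By (F3), the same is true of every internal average, and hence of $U_n$. Regularity fixes the shift of $U_n$, so it also fixes the covariance.

**Theorem 2.** *Under Assumptions 1–3, the asymptotic variance of a data-fused RAL estimator is at least $B$, with equality exactly when $U_n=R_n+o_P(1)$. Every estimator with this expansion is regular.*

The estimator $\hat\tau-\widehat M(\hat\beta-\tilde\beta)$ of Hu et al. has this expansion when $\hat\tau$ and $\hat\beta$ are efficient internal estimators and $\widehat M$ is consistent. Thus $B$ is the efficiency bound.

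The proof of Theorem 1 uses only part of Assumption 3. That part is necessary, so the proof applies in every model in which the conclusion is true.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $E(\phi_{\rm e}\phi_{\rm e}^{\rm T})$ is nonsingular. The conclusion of Theorem 1 holds for all data-fused RAL estimators if and only if the components of $\chi$ lie in the closed linear span of $\mathcal S$.*

## 4 Regular Estimators in the Absence of Asymptotic Linearity

A general estimator can depend on arbitrarily fine features of $\tilde\beta$, which weak convergence does not control. Condition 1, stated in the Supplementary Material, requires the densities of $X_n$ to be asymptotically equicontinuous. It is the equicontinuity part of Condition 1 of Hu et al. Their boundedness and tail requirements are not used.

**Theorem 3.** *Under Assumptions 1–3 and Condition 1, the conclusion of Theorem 1 holds for every regular estimator $T_n$.*

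The familiar device of storing information in low-order digits shows that Condition 1 cannot be deleted here.

**Example 1.** Let $m=n$ and $W=(W',W'')$, where $Z$, $W'$ and $W''$ are independent $N(\mu,1)$ variables. Take $\tau=\beta=\mu$. With bars denoting sample means and $\Phi$ the standard normal distribution function, set
$$\tilde\beta=\{\lfloor n\overline{W'}\rfloor+\Phi(\overline{W''})\}/n .$$
Then $|\tilde\beta-\overline{W'}|\le1/n$, so Assumptions 1–3 hold with $\Sigma_1=1$ and $B=1/2$. However, the fractional part of $n\tilde\beta$ reveals $\overline{W''}$. Hence $(\overline Z+\tilde\beta+\overline{W''})/3$ is a function of the observed data. It is regular and has asymptotic variance $1/3<B$.

## 5 Discussion

For RAL estimators, the bound depends on the external study only through contiguity and the limit (1). Smoothness of the law of $\tilde\beta$ matters only for estimators outside that class.

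The proofs also apply to several independent external studies. One stacks their summary statistics, takes $\Omega$ to be block diagonal, and reads Assumption 3 in the joint model. For Theorem 3, Condition 1 is applied to each study separately.

---

# Supplementary Material

## S1 Proofs of Theorems

The following condition is used only for Theorem 3.

**Condition 1.** Under every local alternative with $\theta_n>0$, the statistic $X_n$ has a Lebesgue density $g_n$. For each $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, $|g_n(x)-g_n(y)|<\epsilon$ whenever $\|x-y\|<\delta$.

**Proof of Theorem 1.** Let $\xi$ be the derivative of $\gamma$ at $\beta$. Since $X_n=O_P(1)$, asymptotic linearity gives
$$U_n=\mathbb G_n\psi+\xi X_n+o_P(1). \tag{S1}$$
The samples are independent, so $(U_n,R_n)$ converges to a centered, jointly normal pair $(U,S_0)$. By (4), ${\rm var}(S_0)=B$.

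Take a local alternative $\mathsf Q_n$ with internal score $s$. It is contiguous to $\mathsf P_n$ by (F1), applied to each sample, and (F2). Hence (S1) also holds under $\mathsf Q_n$. Now (F3), (1) and independence give
$$U_n\rightsquigarrow U+cE\{(\psi+\xi\eta_{\rm e})s\}\quad\text{under }\mathsf Q_n .$$
Comparing with (2), an estimator satisfying (S1) is regular if and only if
$$E\{(\psi+\xi\eta_{\rm e})s\}=E(\phi_{\rm e}s)\qquad\text{for all }s\in\mathcal S. \tag{S2}$$

Both sides of (S2) are linear and continuous in $s$. By Assumption 3, the equation therefore holds with $s$ replaced by any component of $\chi$. Using (3),
$${\rm cov}(U,S_0)=E(\psi\chi^{\rm T})+\xi\Omega M^{\rm T}=E\{(\psi+\xi\eta_{\rm e})\chi^{\rm T}\}=E(\phi_{\rm e}\chi^{\rm T})=B .$$
Thus $\Delta_0=U-S_0$ is uncorrelated with $S_0$. The two are jointly normal, so they are independent. ∎

**Proof of Theorem 2.** By Theorem 1, ${\rm var}(U)=B+{\rm var}(\Delta_0)$. Since $\Delta_0$ is centered, ${\rm var}(U)=B$ exactly when $\Delta_0=0$, that is, when $U_n-R_n=o_P(1)$. This expansion is (S1) with $(\psi,\xi)=(\chi,M)$, which satisfies (S2). ∎

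**Proof of Theorem 3.**

*Step 1: $X_n$ may be taken exactly normal.* Consider a local alternative with $\theta_n>0$, and let $g$ be the density of the limit in (1). Over any ball, the average of $g_n$ converges to the average of $g$. For a small ball centered at $x$ and large $n$, these averages are within $\epsilon$ of $g_n(x)$ and $g(x)$, by Condition 1 and continuity of $g$. Hence $g_n\to g$ pointwise, and (1) holds in total variation by Scheffé's lemma.

The same is true under $\mathsf P_n$. Indeed, for $\theta_n=1/n$, the total variation distance $E(1-d\mathsf Q_n/d\mathsf P_n)_+$ tends to zero by (F1).

The law of $(Z_1,\dots,Z_n,X_n)$ is therefore within $o(1)$, in total variation, of
$$\mathsf P_n^*=P_0^n\times N(0,\Omega)\qquad\text{or}\qquad \mathsf Q_{n,s}^*=P_{0,n^{-1/2}}^n\times N(h_s,\Omega),\quad h_s=E(\eta_{\rm e}s),$$
according as $\theta_n=0$ or $\theta_n=n^{-1/2}$. Since $U_n$ and $R_n$ are functions of these variables, their limit laws are unchanged if we use the starred distributions. We do so from now on.

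*Step 2: move in the direction $\chi$.* By (F1) and the form of the normal density, $\log(d\mathsf Q^*_{n,s}/d\mathsf P^*_n)=\Lambda_n(s)+o_P(1)$, where
$$\Lambda_n(s)=\mathbb G_ns+h_s^{\rm T}\Omega^{-1}X_n-\{E(s^2)+h_s^{\rm T}\Omega^{-1}h_s\}/2 .$$
This expression is defined for all mean-zero $s\in L_2(P_0)$. It is mean-square continuous in $s$, uniformly in $n$, because $E(\mathbb G_nf)^2=E(f^2)$.

Fix $t\in\mathbb R^p$. At $s=\chi^{\rm T}t$, identities (3) and (4) give
$$h_s=\Omega M^{\rm T}t,\qquad \Lambda_n(s)=t^{\rm T}R_n-t^{\rm T}Bt/2,\qquad E(\phi_{\rm e}s)=Bt .$$
By Assumption 3, choose $s_j\in\mathcal S$ converging to $\chi^{\rm T}t$. For each fixed $j$, the likelihood remainder tends to zero in probability, and $U_n-E(\phi_{\rm e}s_j)\rightsquigarrow U$ under $\mathsf Q^*_{n,s_j}$ by (2). Both modes of convergence are metrizable, so both statements persist when $j=j(n)\to\infty$ slowly enough. For $\mathsf Q_n^*=\mathsf Q^*_{n,s_{j(n)}}$ we obtain
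$$\log\frac{d\mathsf Q_n^*}{d\mathsf P_n^*}=t^{\rm T}R_n-t^{\rm T}Bt/2+o_P(1)\ \text{ under }\mathsf P_n^*,\qquad U_n\rightsquigarrow U+Bt\ \text{ under }\mathsf Q_n^*. \tag{S3}$$

*Step 3: Bickel's substitution.* The sequence $(U_n,R_n)$ is tight under $\mathsf P_n^*$. Let $(U,S_0)$ be any subsequential limit, so that $S_0\sim N(0,B)$. By (S3) and (F2), for all $a,t\in\mathbb R^p$,
$$E\exp(ia^{\rm T}U+t^{\rm T}S_0-t^{\rm T}Bt/2)=\exp(ia^{\rm T}Bt)\,E\exp(ia^{\rm T}U).$$
Both sides are entire in $t$, because $S_0$ is normal. We may therefore put $t=i(b-a)$ with $b\in\mathbb R^p$, which yields
$$E\exp\{ia^{\rm T}(U-S_0)+ib^{\rm T}S_0\}=\big\{e^{a^{\rm T}Ba/2}\,Ee^{ia^{\rm T}U}\big\}\,e^{-b^{\rm T}Bb/2}.$$
The right side factorizes, so $\Delta_0=U-S_0$ and $S_0$ are independent. It is also the same for every subsequence, so the whole sequence converges. This proves (5). ∎

## S2 Proof of Proposition 1

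Sufficiency follows from the proof of Theorem 1, since (S2) extends to the closed linear span of $\mathcal S$.

For necessity, let $r$ be the residual of $\chi$ after projection onto that span, and suppose $r\ne0$. Put $\psi=\chi-r/2$. Then
$$E(\psi\psi^{\rm T})=E(\chi\chi^{\rm T})-\tfrac34E(rr^{\rm T})\ge\tfrac14E(\chi\chi^{\rm T}).$$
This matrix is nonsingular. Indeed, $\chi^{\rm T}t=0$ implies $M^{\rm T}t=0$ by (3), hence $\phi_{\rm e}^{\rm T}t=0$, and hence $t=0$.

Definition 1 is local to the true distribution, so we may treat $\tau$, $\beta$, $M$ and $\psi$ as fixed and consider the statistic
$$T_n=\tau+n^{-1}\sum_{i=1}^n\psi(Z_i)+M(\tilde\beta-\beta).$$
It satisfies (S2), because $\psi+M\eta_{\rm e}-\phi_{\rm e}=-r/2$ is orthogonal to $\mathcal S$. It is therefore a data-fused RAL estimator. By (4), its asymptotic variance is $B-\tfrac34E(rr^{\rm T})$, which contradicts the conclusion of Theorem 1. ∎
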